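# Ergodicity and limit theorems for single-site Metropolis–Hastings on lazily initialized Pitman–Yor programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic program can sample from the Pitman–Yor Process by recursive coin-flipping, which creates atoms that are never used, or by the laziest initialization, which does not. We ask whether the unused atoms harm Markov chain inference even when their computational cost is ignored. We consider single-site Metropolis–Hastings with uniform site selection and prior proposals, a fixed number of observations, and a likelihood bounded above and away from zero. The chain for the laziest program is uniformly ergodic for every discount $\alpha$. The chain for coin-flipping is geometrically ergodic only for $\alpha=0$. For $\alpha>0$, the lag-$t$ autocorrelation of every nontrivial output event is asymptotic to an explicit positive multiple of $(t\log t)^{-(1-\alpha)/\alpha}$. Estimates of the probability of such an event obey the usual central limit theorem if and only if $\alpha<\frac12$. Their error is of order $\sqrt{(\log\log t)/t}$ at $\alpha=\frac12$, and has a stable limit of index $1/\alpha$ for $\alpha>\frac12$.

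---

Probabilistic programming systems apply generic inference algorithms to the random choices that a program makes. Two programs for the same model can therefore lead to different algorithms. Bloem-Reddy et al. [2] compared two lazy programs for the Pitman–Yor Process (PYP) with discount $\alpha$. *Recursive coin-flipping* walks along the stick-breaking representation and creates every atom that it passes. The *laziest initialization* creates an atom only when a sample takes its value. They proved that the expected number of atoms created by coin-flipping is finite exactly when $\alpha<\frac12$.

That result concerns the cost of running the program once. Suppose instead that runs were free. Would the unused atoms still affect the accuracy of inference? We answer this question for the single-site, or "lightweight", Metropolis–Hastings (MH) algorithm [24], a standard inference engine for universal languages. Time is counted in transitions throughout, so the slowdown that we find is additional to the cost of each transition.

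We make three contributions, for a fixed sample size and a likelihood bounded above and away from zero. First, we determine when each chain is uniformly or geometrically ergodic. Second, we find the exact asymptotics of the correlations of the coin-flipping chain for $\alpha>0$. Third, we find the limit law of its Monte Carlo error for every $\alpha$, and show that the threshold $\frac12$ of [2] is also the threshold for the central limit theorem (CLT). The loss of geometric ergodicity for $\alpha>0$, and of finite asymptotic variance for $\alpha\ge\frac12$, extends to every positive integrable likelihood.

## 1 Single-site inference and lazy initialization

Fix $\alpha\in[0,1)$, $\theta>-\alpha$, and a non-atomic probability measure $H_0$ on a standard Borel space $\mathcal W$. The PYP has independent *sticks* $V_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$ and *atoms* $\Omega_j\sim H_0$, with weights $P_j=V_j\prod_{l<j}(1-V_l)$.

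Fix $n\ge1$. Both programs output a sample $\mathbf X=(X_1,\dots,X_n)$ from the PYP, which is scored by a measurable likelihood $\ell(\mathbf X)$. Unless stated otherwise, we assume
$$0<\inf\ell\le\sup\ell<\infty. \tag{L}$$
Examples are $\ell\equiv1$, and a Gaussian location mixture with known variance and compactly supported $H_0$.

A *trace* $x$ lists the random choices, or *sites*, of one run, and $|x|$ is their number. The posterior $\pi$ is the law of the trace reweighted by $\ell/Z$, where $Z$ is the prior mean of $\ell$. Algorithm 1 defines a $\pi$-reversible kernel $Q$.

**Algorithm 1** One transition of single-site MH from the trace $x$

```
Choose one of the |x| sites uniformly.
Redraw it from its distribution given the earlier choices.
Rerun the program to obtain x'.    ▷ Reuse other sites of x by name, draw new
                                     sites afresh, drop sites not reached.
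R = product over reused sites of (density in x') / (density in x)
U ~ Uniform(0,1)
Move to x' if U ≤ R |x| ℓ(X') / (|x'| ℓ(X)).
```

Sticks and atoms are named by their index $j$, as under memoization.

**The laziest program.** Suppose that $K$ atoms exist. Observation $i$ draws a label $z_i$ from $\mathrm{Cat}(P_1,\dots,P_K,1-\sum_{j\le K}P_j)$. If $z_i=K+1$, it creates $(V_{K+1},\Omega_{K+1})$. Then $X_i=\Omega_{z_i}$. The sites are the labels and the created sticks and atoms, so $|x|\le3n$. A reused label that falls out of range has density zero, and the proposal is rejected.

**The coin-flipping program.** Observation $i$ flips coins $(i,1),(i,2),\dots$ with success probabilities $V_1,V_2,\dots$, creating sticks and atoms as it reaches them. If the first heads is at $N_i$, then $X_i=\Omega_{N_i}$. With $\mathbf N=(N_1,\dots,N_n)$ and $M=\max_iN_i$,
$$|x|=2M+\textstyle\sum_iN_i,\qquad 3M\le|x|\le(n+2)M .$$
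Let $a_j$ and $b_j$ count the $i$ with $N_i=j$ and $N_i>j$, respectively. There are four kinds of move.

- A *stick move* redraws $V_j$. Its acceptance ratio is the new value of $V_j^{a_j}(1-V_j)^{b_j}$ divided by the old one.
- An *atom move* redraws $\Omega_j$.
- A *down move* turns a coin $(i,j)$ with $j<N_i$ to heads, so that $N_i'=j$.
- An *up move* turns the coin $(i,N_i)$ to tails, and observation $i$ continues flipping.

The last three have acceptance ratio $|x|\ell(\mathbf X')/(|x'|\ell(\mathbf X))$.

### 1.1 Ergodicity and decay of correlations

A chain is *geometrically ergodic* if $\|Q^t(x,\cdot)-\pi\|_{TV}\le C(x)\rho^t$ for some $\rho<1$, with $C(x)<\infty$ for $\pi$-almost every $x$. It is *uniformly ergodic* if $C$ can be taken constant.

**Theorem 1.** *Fix $n$ and assume (L). The chain for the laziest program is uniformly ergodic for all $\alpha$ and $\theta$. The chain for the coin-flipping program is never uniformly ergodic, and it is geometrically ergodic if and only if $\alpha=0$.*

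The proof is in Appendix A. Slow convergence of the trace would be harmless if it involved only the unused atoms. The next theorem shows that it reaches the output.

For $\alpha>0$, put
$$\gamma=\frac{1-\alpha}{\alpha},\qquad \psi(t)=(t\log t)^{-\gamma}.$$
The prior probability that $N_1>m$ is
$$r_m=\prod_{j=1}^m\frac{\theta+j\alpha}{\theta+1+(j-1)\alpha}\sim r_*m^{-\gamma},\qquad r_*=\frac{\Gamma((\theta+1)/\alpha)}{\Gamma(\theta/\alpha+1)} .$$
Let $K_n$ be the number of distinct values in $\mathbf X$, and let $J_n$ be the number that occur exactly once. Define a finite measure $\mu$ on $\mathcal W^n$ by
$$\mu(f)=C_{\alpha,\theta}\,\mathbb E_\pi\!\left[\frac{J_n}{r_{K_n-1}}\,f(\mathbf X)\right],\qquad C_{\alpha,\theta}=r_*\,\Gamma(1/\alpha)\,(3/\gamma)^{\gamma}. \tag{1}$$
Write $\mathbf X^t$ for the output after $t$ transitions, and $\bar f=f-\mathbb E_\pi f(\mathbf X)$.

**Theorem 2.** *Fix $n$, assume (L), and let $\alpha\in(0,1)$. For the stationary coin-flipping chain and bounded measurable $f,g$ on $\mathcal W^n$,*
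$$\mathrm{Cov}\big(f(\mathbf X^0),g(\mathbf X^t)\big)=\frac{\mu(\bar f\bar g)+o(1)}{(t\log t)^{(1-\alpha)/\alpha}}\qquad\text{as }t\to\infty .$$

The proof is in Appendices B and C. Call an output event *nontrivial* if its posterior probability lies in $(0,1)$. Its indicator $f$ has $|\bar f|$ bounded away from zero, so $\mu(\bar f^2)>0$. Thus every nontrivial event decorrelates at exactly this rate.

Theorem 2 also gives the bias when the chain is initialized by one run of the program. That initial law has density $Z/\ell$ with respect to $\pi$, so the bias of $g(\mathbf X^t)$ is $\psi(t)\,[\mu((Z/\ell-1)\bar g)+o(1)]$.

Informally, the mechanism is as follows. When one observation sits at a large depth $m$, the trace has about $3m$ sites. The observation returns when an earlier coin turns to heads, which takes about $3m/(\gamma\log m)$ transitions. Any particular site is visited only once in $3m$ transitions, so the whole output is likely to stay frozen in the meantime. Nearly all proposals are accepted during such a spell, and the acceptance rate gives no warning.

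### 1.2 Related work

**Inference on traces.** Correctness of trace MH has been studied by Borgström et al. [3] and Ścibior et al. [23]. Dash et al. [7] and Crăciun et al. [6] construct MH and Hamiltonian samplers for lazy infinite-dimensional programs. We know of no earlier convergence rates or limit laws for trace MH on a nonparametric prior.

**The cost of stick-breaking.** The largest index $M$ was studied in [2] and by Pitman and Yakubovich [19]. Canale et al. [4] show how the number of instantiated atoms makes slice samplers for the PYP expensive. Franzolini and Gaffi [11] bound that cost for the Dirichlet Process. These results concern the work per iteration, whereas ours concern the number of iterations. Papaspiliopoulos and Roberts [17] introduced label-switching moves to improve mixing over stick labels. De Blasi and Gil-Leyva [8] give a Gibbs sampler with atoms in order of appearance.

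## 2 Limit theorems for posterior estimates

Let $S_t=\sum_{k=0}^{t-1}\bar f(\mathbf X^k)$, so that $S_t/t$ is the error of the usual estimate of $\mathbb E_\pi f(\mathbf X)$. For the laziest program and bounded $f$, Theorem 1 implies a CLT for $S_t/\sqrt t$ for every $\alpha$ [15, Theorem 17.0.1]. Coin-flipping has three regimes.

**Theorem 3.** *Fix $n$ and assume (L). Start the coin-flipping chain from a law absolutely continuous with respect to $\pi$, such as that of one run of the program. Let $f$ be bounded and measurable on $\mathcal W^n$.*

1. *If $\alpha<\frac12$, then $S_t/\sqrt t$ converges in law to a centered, possibly degenerate, Gaussian.*
2. *If $\alpha=\frac12$ and $\mu(\bar f^2)>0$, then*
$$\frac{S_t}{\sqrt{t\log\log t}}\Rightarrow\mathcal N\big(0,\,2\mu(\bar f^2)\big).$$
3. *If $\alpha>\frac12$ and $\mu(\bar f^2)>0$, then*
$$\frac{(\alpha\log t)^{1-\alpha}}{t^{\alpha}}\,S_t$$
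*converges in law to the mean-zero stable variable of index $1/\alpha$ whose Lévy measure gives mass $\gamma\,\mu(\bar f_\pm^{1/\alpha})\,y^{-1/\alpha}$ to $\{z:\pm z>y\}$ for $y>0$.*

*In particular, for the indicator of any nontrivial output event, $S_t/\sqrt t$ is tight if and only if $\alpha<\frac12$.*

For example, at $\alpha=\frac34$ the error in the probability that two observations share a cluster is of order $(t\log t)^{-1/4}$. For the laziest program it is $O_P(t^{-1/2})$.

Part of the negative conclusion does not need (L). The following covers, for instance, Gaussian location mixtures with a Gaussian base measure.

**Proposition 1.** *Fix $n$ and $\alpha\in(0,1)$, and assume only that $\ell>0$ and $Z<\infty$. Then the coin-flipping chain is not geometrically ergodic. If $\alpha\ge\frac12$ and $f$ is bounded with $\mu(\bar f^2)>0$, then $\mathrm{Var}_\pi(S_t)/t\to\infty$.*

Both results are proved in Appendix C.

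**A repair.** The slowdown comes from combining long traces with uniform site selection. Give each stick, atom and coin of index $j$ a weight $w_j>0$, where $\sum_jw_j<\infty$. Choose sites in proportion to their weights, and replace $|x|$ in Algorithm 1 by the total weight of the trace. Under (L), the resulting coin-flipping chain is uniformly ergodic for every $\alpha$ (Appendix A). This does not reduce the cost of running the program.

**Related work.** Roberts [20] showed that long runs of rejections can destroy the CLT for MH. Jarner and Roberts [14] obtained polynomial rates for heavy-tailed targets. Jara et al. [13] proved stable limits for heavy-tailed functionals of Markov chains. In our setting the functionals are bounded, and the slow spells consist mostly of accepted moves. The proofs use regeneration of independence samplers [16], the supermartingale method for subgeometric drift [9], and renewal sequence estimates [5]. The use of such estimates to find sharp correlation rates is familiar from dynamical systems [12].

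**Future directions.** All results here keep $n$ fixed. In particular, Theorem 1 does not say that the laziest chain mixes rapidly as $n$ grows, and that dependence remains open. It would also be interesting to treat dependent sticks, such as those of the Normalized Inverse Gaussian Process, whose tail behavior corresponds to the critical value $\alpha=\frac12$.

## References

[1] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[2] B. Bloem-Reddy, E. Mathieu, A. Foster, T. Rainforth, Y. W. Teh, H. Ge, M. Lomelí, and Z. Ghahramani. Sampling and inference for discrete random probability measures in probabilistic programs. NIPS workshop paper, 2017.

[3] J. Borgström, U. Dal Lago, A. D. Gordon, and M. Szymczak. A lambda-calculus foundation for universal probabilistic programming. In *ICFP*, 2016.

[4] A. Canale, R. Corradin, and B. Nipoti. Importance conditional sampling for Pitman–Yor mixtures. *Statistics and Computing*, 32, 2022.

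[5] J. Chover, P. Ney, and S. Wainger. Functions of probability measures. *Journal d'Analyse Mathématique*, 26:255–302, 1973.

[6] M.-N. Crăciun, C.-H. L. Ong, T. Schrijvers, and S. Staton. LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. arXiv:2608.08588, 2026.

[7] S. Dash, Y. Kaddar, H. Paquet, and S. Staton. Affine monads and lazy structures for Bayesian programming. In *POPL*, 2023.

[8] P. De Blasi and M. F. Gil-Leyva. Gibbs sampling for mixtures in order of appearance: the ordered allocation sampler. *Journal of Computational and Graphical Statistics*, 32, 2023.

[9] R. Douc, G. Fort, E. Moulines, and P. Soulier. Practical drift conditions for subgeometric rates of convergence. *Annals of Applied Probability*, 14:1353–1377, 2004.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

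[11] B. Franzolini and F. Gaffi. Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878, 2026.

[12] S. Gouëzel. Sharp polynomial estimates for the decay of correlations. *Israel Journal of Mathematics*, 139:29–65, 2004.

[13] M. Jara, T. Komorowski, and S. Olla. Limit theorems for additive functionals of a Markov chain. *Annals of Applied Probability*, 19:2270–2300, 2009.

[14] S. F. Jarner and G. O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scandinavian Journal of Statistics*, 34:781–815, 2007.

[15] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

[16] P. Mykland, L. Tierney, and B. Yu. Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, 90:233–241, 1995.

[17] O. Papaspiliopoulos and G. O. Roberts. Retrospective Markov chain Monte Carlo methods for Dirichlet process hierarchical models. *Biometrika*, 95:169–186, 2008.

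[18] J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

[19] J. Pitman and Y. Yakubovich. Extremes and gaps in sampling from a GEM random discrete distribution. *Electronic Journal of Probability*, 22, 2017.

[20] G. O. Roberts. A note on acceptance rate criteria for CLTs for Metropolis–Hastings algorithms. *Journal of Applied Probability*, 36:1210–1217, 1999.

[21] G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, 2:13–25, 1997.

[22] G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *Journal of Applied Probability*, 38A:37–41, 2001.

[23] A. Ścibior et al. Denotational validation of higher-order Bayesian inference. In *POPL*, 2018.

[24] D. Wingate, A. Stuhlmüller, and N. D. Goodman. Lightweight implementations of probabilistic programming languages via transformational compilation. In *AISTATS*, 2011.

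## A Proofs of ergodicity

Positive constants $c,C$ may depend on $n,\alpha,\theta,\ell$ and may change from line to line. Step $k$ leads from $x_{k-1}$ to $x_k$.

Consider a step from a trace with just one atom. Call it *$V$-marked* if it selects $V_1$ and $U\le(V_1')^n$. Call it *$\Omega$-marked* if it selects $\Omega_1$ and $U\le\ell(\mathbf X')/\sup\ell$. Marked proposals are always accepted. Neither the probability of a mark nor the law of the new value given the mark depends on the current $(V_1,\Omega_1)$.

A *regeneration* occurs at time $k$ if step $k-1$ is $V$-marked and step $k$ is $\Omega$-marked. Given a regeneration at $k$, the trace $x_k$ has a fixed law $\nu$ and is independent of the history up to time $k-2$. Step $k-1$ changes neither the output nor the indices. For coin-flipping, the regenerations therefore cut the process $(\mathbf N^k,\mathbf X^k)$ into i.i.d. cycles, independent of the initial segment.

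**Lemma 1.** *Assume (L). For either program and every initial trace $x$, a regeneration occurs at time $n+3$ with probability at least $c|x|^{-(n+1)}$. Hence $Q^{n+3}(x,\cdot)\ge c|x|^{-(n+1)}\nu$.*

*Proof.* First select $V_1$ and propose a value in $[\frac13,\frac23]$. In both programs, the density of the other sites depends on $V_1$ through a factor $V_1^a(1-V_1)^b$ with $a+b\le n$. So the proposal is accepted with probability at least $3^{-n}$.

Next, for $i=n,n-1,\dots,1$, select the coin $(i,1)$ or the label $z_i$, and propose heads or the label 1. That proposal has probability at least $\frac13$. The trace does not grow, and $R=1$. For the laziest program, $R=1$ because all later labels already equal 1. So the acceptance probability is at least $\inf\ell/\sup\ell$.

Each of these $n+1$ selections has probability at least $1/|x|$. The trace now has one atom, and the two marks follow with a fixed positive probability. □

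*Proof of Theorem 1.* For the laziest program $|x|\le3n$, so Lemma 1 is Doeblin's condition, and the chain is uniformly ergodic. The same proof covers the repair in Section 2: it uses only sites of index 1, and the total weight of a trace is at most $(n+2)\sum_jw_j$.

For coin-flipping, start from a trace with $N_1=m$ and $V_j\le1/m$ for all $j<m$. At most $k$ sticks change in $k$ steps, so $N_1$ changes in that time with probability at most $k(k+2)/(3m)$. Since $\pi(N_1=m)\to0$ as $m\to\infty$, the chain is not uniformly ergodic. For $\alpha>0$ it is not geometrically ergodic, by Proposition 1.

Now let $\alpha=0$. Take $\varepsilon\in(0,\frac13)$ and $\lambda\in(0,1)$, and call a stick *short* if it is less than $\varepsilon$. Define
$$D_i=N_i+\#\{j\le N_i:V_j\text{ is short}\},\qquad W=\sum_ie^{\lambda D_i}.$$
The largest term $w$ of $W$ belongs to an observation with $N_i=M$, and $W\le nw$. Only two kinds of move can increase $W$.

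- An up move has probability at most $n/(3M)$. The new $D_i$ is at most $\max_lD_l+2(N_i'-M)_+$. The sticks beyond $M$ are fresh, so $(N_i'-M)_+$ is dominated by a geometric variable with success probability $1/(1+\theta)$. For small $\lambda$, these moves contribute at most $Cw/M$ to $QW-W$.
- A stick becomes short with probability at most $\eta=1-(1-\varepsilon)^\theta$. These moves contribute at most $2n\lambda\eta w$.

Suppose at least $M/4$ sticks are short. With probability at least $c_1$, one of them is replaced by a value in $[\frac13,\frac23]$. This contributes at most $-c_1\lambda w/2$.

Otherwise, for large $M$, at least $M/5$ sticks with $j\le M/2$ are not short. With probability at least $c_2\varepsilon$, the observation with term $w$ moves down to one of them. For large $M$ this contributes at most $-c_2\varepsilon w/2$.

The constants $c_1,c_2$ do not depend on $\varepsilon$ or $\lambda$. Choose $\varepsilon$ with $2n\eta\le c_1/4$, and then $\lambda$ small with $2n\lambda\le c_2\varepsilon/4$. We obtain $QW\le(1-c)W$ outside some set $\{M\le M_0\}$, on which $QW$ is bounded. By Lemma 1 this set is small and the chain is irreducible. It is aperiodic because a redrawn coin can keep its value. Geometric ergodicity follows from [15, Theorem 15.0.1]. □

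## B Analysis of the long traces of recursive coin-flipping

From now on $\alpha\in(0,1)$ and the program is coin-flipping. Let $\sigma$ be the first time at which $(\mathbf N,\mathbf X)$ changes, and let $T$ be the first regeneration time after 0. Since $H_0$ is non-atomic, $\sigma\le T$ almost surely.

For $\mathbf k\in\mathbb N_+^{n-1}$ and $m>\max\mathbf k$, let $E(i,\mathbf k,m)$ be the event that $N_i=m$ and the remaining indices $\mathbf N_{-i}$ equal $\mathbf k$. When $n=1$, the vector $\mathbf k$ is empty. The shift from $\theta$ to $\theta+1$ in the next proof also underlies the recursion in [2, Proposition 3].

**Lemma 2.** *Let $\ell>0$ and $Z<\infty$. There are finite measures $\mu_{i,\mathbf k}$, not depending on $m$, such that*
$$\pi\big(E(i,\mathbf k,m),\ \mathbf X\in\cdot\big)=(r_{m-1}-r_m)\,\mu_{i,\mathbf k},\qquad C_{\alpha,\theta}\sum_{i,\mathbf k}\mu_{i,\mathbf k}=\mu .$$
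*Under (L), $\pi(M>y)\le Cy^{-\gamma}$ for $y>0$. Moreover, there are $\epsilon_d\to0$ such that $\pi(N_i>y,\ \max\mathbf N_{-i}>d)\le\epsilon_d\,y^{-\gamma}$ for $y\ge d$.*

*Proof.* Under the prior, $N_i=m$ has probability $r_{m-1}-r_m$. Given this event, the sticks with $j<m$ are independent $\mathrm{Beta}(1-\alpha,\theta+1+j\alpha)$. So $\mathbf N_{-i}=\mathbf k$ has the same conditional probability as in a sample of size $n-1$ with parameters $(\alpha,\theta+1)$. The law of $\mathbf X$ given $\mathbf N$ depends only on the ties in $\mathbf N$. Multiplying by $\ell/Z$ gives the first identity. The two bounds follow from the same description, since $\ell/Z$ is bounded under (L).

To sum over $\mathbf k$, consider a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_K$, in which $i$ is a singleton. Its prior probability is [18, Theorem 3.2]
$$\frac{\prod_{l=1}^{K-1}(\theta+l\alpha)}{(\theta+1)_{n-1}}\prod_{j=1}^K(1-\alpha)_{n_j-1},$$
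where $(a)_k$ is the rising factorial. Under $(\alpha,\theta+1)$, the partition with $i$ deleted has the same probability with the numerator replaced by $\prod_{l=1}^{K-1}(\theta+1+(l-1)\alpha)$. The ratio of the second probability to the first is $1/r_{K-1}$. Summing over the singletons $i$ gives (1). □

**Lemma 3.** *Fix $i$ and $\mathbf k$. Start the chain from $\pi$ conditioned on $E(i,\mathbf k,m)$ and on $\mathbf X$. The following hold uniformly in $\mathbf X$, with constants that may depend on $\mathbf k$.*

*(a) If $\ell>0$ and $Z<\infty$, then $\mathbb P(\sigma\le t)\le Ct\,(\log m)/m$ for all $t$ and all large $m$.*

*(b) Under (L), as $m\to\infty$,*
$$\frac{\gamma\log m}{3m}\,\sigma\Rightarrow\mathrm{Exp}(1),\qquad \mathbb P\big(M(x_\sigma)\le m/\log m\big)\to1 .$$

*Proof.* Consider the *frozen chain*, which rejects every proposal that would change $(\mathbf N,\mathbf X)$. It agrees with the actual chain before time $\sigma$, and it is stationary. At every time its sticks are independent $\mathrm{Beta}(1-\alpha+a_j,\theta+j\alpha+b_j)$. Thus
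$$\mathbb EV_j=\gamma/j+O(j^{-2}),\qquad \mathrm{Var}\,V_j=O(j^{-2})\qquad(j<m).$$
Also $|x|=3m+O(1)$.

Say that a step has *type 1* if it proposes heads for a coin $(i,j)$ with $j\le m/\log m$. Given the past, this has probability $\Sigma/|x|$, where $\Sigma=\sum_{j\le m/\log m}V_j$. By the moment estimates,
$$\mathbb E\left|\frac{\Sigma}{|x|}-\frac{\gamma\log m}{3m}\right|=O\!\left(\frac{\log\log m}{m}\right). \tag{2}$$

Say that a step has *type 2* if it proposes any other change of $(\mathbf N,\mathbf X)$. Such a step either proposes heads for $(i,j)$ with $m/\log m<j<m$, or selects one of $O(1)$ sites. Those sites are the coin $(i,m)$, the coins of the other observations, and the occupied atoms. So a step has type 2 with probability $O((\log\log m)/m)$. A union bound proves (a).

For (b), fix $y>0$ and consider the first $ym/\log m$ steps of the frozen chain. With probability $1-o(1)$, none has type 2. By (2), the type 1 indicators can be coupled step by step with i.i.d. Bernoulli variables of mean $\gamma\log m/(3m)$, so that all agree with probability $1-o(1)$.

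For large $m$, a type 1 proposal has $M'\le m/\log m$, and hence $|x|/|x'|\ge3\log m/(n+2)$. Under (L), the actual chain accepts it with certainty. This proves (b). □

The next lemma bounds the time to regeneration. Fix $p$ with $\max(1,\gamma)<p<\gamma+1$.

**Lemma 4.** *Assume (L). There are $p'>\gamma$ and sets $\mathcal B_t$ of traces, with $\pi(\mathcal B_t)$ decaying faster than every power of $t$, such that the following holds. If $\zeta$ is the hitting time of $\mathcal B_t$, then for all large $t$ and all $x$,*
$$\mathbb P_x(T\wedge\zeta>t)\le C\left(\frac{M(x)}{t\log t}\right)^p+Ct^{-p'} .$$

*Proof.* Choose $\varepsilon>0$ with $p':=p(1-(2n+4)\varepsilon)>\gamma$, and put $h=\lceil t^\varepsilon\rceil$. Define
$$\mathcal D=\{M\le2h^2\},\qquad \mathcal B_t=\Big\{M>2h^2,\ \sum_{h<j\le h^2}V_j<\tfrac\gamma2\log h\Big\}.$$
For the infinite sequence of prior sticks, this sum has mean $\gamma\log h+o(1)$, and $\sum_{j>h}\mathbb EV_j^2=O(1/h)$. Apply $\mathbb Ee^{-sV_j}\le\exp(-s\mathbb EV_j+s^2\mathbb EV_j^2/2)$ with $s=h$. Together with (L), this gives $\pi(\mathcal B_t)\le Ce^{-h}$ for large $t$.

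*Drift.* Let $W=\sum_iN_i^p$, so that $M^p\le W\le nM^p$. Only up moves increase $W$. In such a move the sticks beyond $M$ are fresh, so the proposed index satisfies
$$\mathbb P(N_i'>y)\le r_y/r_M\le C(M/y)^\gamma\qquad\text{for integers }y\ge M.$$
If $N_i'>M$, the acceptance probability is at most $CM/N_i'$. Since $p-1<\gamma$, the expected increase of $W$ given an up proposal is at most
$$M^p+CM\,\mathbb E[(N_i')^{p-1};N_i'>M]\le CM^p.$$
Up proposals have probability at most $n/(3M)$. Therefore $QW\le W+CM^{p-1}\le CW$ everywhere.

Outside $\mathcal D\cup\mathcal B_t$, an observation with $N_i=M$ moves down into $(h,h^2]$ with probability at least $c(\log h)/M$. This lowers $W$ by at least $M^p/2$. Hence, for large $t$,
$$QW\le W-\kappa W^{1-1/p}\quad\text{outside }\mathcal D\cup\mathcal B_t,\qquad\kappa=c\log t .$$

By concavity, $(QW)^{1/p}\le W^{1/p}-\kappa/p$ there. The map $w\mapsto(w^{1/p}+b)^p$ is increasing and concave for $b\ge0$. So $(W(x_k)^{1/p}+\kappa k/p)^p$ is a supermartingale until the hitting time $H$ of $\mathcal D\cup\mathcal B_t$. It follows that
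$$\mathbb E_xH^p\le(p/\kappa)^p\,W(x). \tag{3}$$

*Repeated attempts.* From a trace in $\mathcal D$, run $n+3$ steps and then wait until the chain is in $\mathcal D\cup\mathcal B_t$. Call this a round. By (3) and $QW\le CW$, its duration has $L^p$ norm at most $Ch^2$, uniformly over its starting trace. By Lemma 1, it contains a regeneration with probability at least $\delta=ch^{-2(n+1)}$.

Round $l+1$ begins before $T\wedge\zeta$ with probability at most $(1-\delta)^l$. Minkowski's inequality gives
$$\|T\wedge\zeta\|_p\le\frac{CM(x)}{\log t}+Ch^2\sum_{l\ge0}(1-\delta)^{l/p}\le\frac{CM(x)}{\log t}+Ch^{2n+4}.$$
Markov's inequality completes the proof. □

Let $\mathbb P_\pi$ denote the two-sided stationary chain, together with its marks. A mark at step 0 can only make $T$ smaller, so the upper bound of Lemma 4 still applies.

**Proposition 2.** *Assume (L). For bounded measurable $f$,*
$$\mathbb E_\pi[f(\mathbf X^0);\sigma>t]=(\mu(f)+o(1))\,\psi(t), \tag{4}$$
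$$\mathbb P_\pi(T-\sigma>t)=o(\psi(t)),\qquad \mathbb P_\pi(\sigma\le t<T)=o(\psi(t)). \tag{5}$$

*Proof.* Put $u=t\log t$, and fix $\delta\in(0,1)$ and $d\in\mathbb N_+$. Both $\{\sigma>t\}$ and $\{T-\sigma>t\}$ are contained in $\{T>t\}$. We first bound three parts of that event, according to the initial trace.

- The part with $M>u/\delta$ has probability at most $C\delta^\gamma\psi(t)$, by Lemma 2.
- The part with $M\le\delta u$ has probability at most $(C\delta^{p-\gamma}+o(1))\psi(t)$. This follows from Lemma 4, the bound $\mathbb E_\pi[M^p;M\le y]\le Cy^{p-\gamma}$, and $\mathbb P_\pi(\zeta\le t)\le(t+1)\pi(\mathcal B_t)$.
- The part with one index above $\delta u$ and another above $d$ has probability at most $n\epsilon_d\delta^{-\gamma}\psi(t)$, by Lemma 2.

After division by $\psi(t)$, all three vanish if we let $t\to\infty$, then $d\to\infty$, then $\delta\to0$.

The remaining initial traces lie in the disjoint events $E(i,\mathbf k,m)$ with $\max\mathbf k\le d$ and $y=m/u\in(\delta,1/\delta]$. By Lemma 3(b), the conditional probability of $\sigma>t$ is $e^{-\gamma/(3y)}+o(1)$, uniformly in such $y$ and in $\mathbf X^0$. By Lemma 2 and $r_m\sim r_*m^{-\gamma}$, the contribution of these events to (4), divided by $\psi(t)$, tends to
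$$\sum_i\sum_{\max\mathbf k\le d}\mu_{i,\mathbf k}(f)\int_\delta^{1/\delta}r_*\gamma\,y^{-\gamma-1}e^{-\gamma/(3y)}\,dy .$$
The integral over $(0,\infty)$ equals $r_*\Gamma(\gamma+1)(3/\gamma)^\gamma=C_{\alpha,\theta}$. This proves (4).

These remaining events have total probability $O(\psi(t))$ for fixed $\delta$. On them, Lemma 3(b) gives $\sigma\le t^2$ and $M(x_\sigma)\le m/\log m=o(u)$ with conditional probability $1-o(1)$. The stationary chain visits $\mathcal B_t$ by time $2t^2$ with probability $o(\psi(t))$. Applying Lemma 4 at the stopping time $\sigma$ proves the first part of (5).

Finally, for every $\varepsilon\in(0,1)$,
$$\mathbb P_\pi(\sigma\le t<T)\le\mathbb P_\pi((1-\varepsilon)t<\sigma\le t)+\mathbb P_\pi(T-\sigma>\varepsilon t).$$
The second part of (5) follows from (4) and the first part, on letting $\varepsilon\to0$. □

In particular, $T<\infty$ almost surely under $\mathbb P_\pi$. Under $\mathbb P_\nu$, let a cycle occupy the times $0,\dots,\tau-1$. Regenerations have positive stationary rate, so $\bar\tau=\mathbb E_\nu\tau<\infty$. The cycle formula for stationary regenerative processes states that
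$$\mathbb E_\pi F(\text{cycle covering }0,\ \text{position of }0)=\bar\tau^{-1}\,\mathbb E_\nu\sum_{k=0}^{\tau-1}F(\text{cycle},k). \tag{6}$$
The law of $\tau$ is aperiodic, since it charges both 2 and 3.

Let $\mathbf X^*=\mathbf X^{\lfloor\tau/2\rfloor}$ be the output at the middle of a cycle, and let $\Delta=\#\{0\le k<\tau:\mathbf X^k\ne\mathbf X^*\}$. The next result shows that a long cycle consists almost entirely of one frozen spell.

**Proposition 3.** *Assume (L). For measurable $A\subseteq\mathcal W^n$,*
$$\mathbb P_\nu(\tau>t,\ \mathbf X^*\in A)=\big(\bar\tau\gamma\,\mu(A)+o(1)\big)\frac{\psi(t)}t,\qquad \mathbb E_\nu[\Delta;\tau>t]=o(\psi(t)).$$

*Proof.* We use the monotone density theorem [1, §1.7] in the following form. If $q_k$ is nonincreasing and $\sum_{k\ge t}q_k=(b+o(1))\psi(t)$ with $b\ge0$, then $q_t=(b\gamma+o(1))\psi(t)/t$.

By (6), with $\mathbf X^*$ on the right taken from the cycle covering 0,
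$$\sum_{k\ge t}\mathbb P_\nu(\tau>k,\mathbf X^*\in A)=\bar\tau\,\mathbb P_\pi(T>t,\mathbf X^*\in A). \tag{7}$$
For $A=\mathcal W^n$, the first claim follows from Proposition 2. In particular $t\,\mathbb P_\nu(\tau>t)=O(\psi(t))$.

For an integer $s\ge1$, let $\rho_s$ be the last time in $[1,\tau-s)$ at which $(\mathbf N,\mathbf X)$ changes, or 0 if there is none. Seen from position $k$ of the cycle, $T-\sigma>s$ holds exactly when $k<\rho_s$. So (5) and (6) give $\mathbb E_\nu\rho_s=o(\psi(s))$.

The output is constant on $[\rho_s,\tau-s)$. If that interval contains $\lfloor\tau/2\rfloor$, then $\Delta\le\rho_s+s$. Otherwise $\tau\le2\rho_s$ or $\tau\le2s$. In all cases $\Delta\le2\rho_s+2s$. Taking $s=\lceil\varepsilon t\rceil$ gives
$$\mathbb E_\nu[\Delta;\tau>t]\le o(\psi(t))+C\varepsilon\psi(t),$$
which proves the second claim.

By (6), $\mathbb P_\pi(T>t,\mathbf X^0\ne\mathbf X^*)\le\bar\tau^{-1}\mathbb E_\nu[\Delta;\tau>t]=o(\psi(t))$. So we may replace $\mathbf X^*$ by $\mathbf X^0$ on the right of (7). Proposition 2 and the monotone density theorem then give the first claim for every $A$. □

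## C Proofs of the correlation and limit theorems

*Proof of Theorem 2.* Define
$$e_k=\mathbb E_\nu\bar g(\mathbf X^k),\qquad w_j=\mathbb E_\pi[\bar f(\mathbf X^0);T=j].$$
Splitting at $T$,
$$\mathrm{Cov}(f(\mathbf X^0),g(\mathbf X^t))=\mathbb E_\pi[\bar f(\mathbf X^0)\bar g(\mathbf X^t);T>t]+\sum_{j=1}^tw_je_{t-j}.$$
On $\{\sigma>t\}$ we have $\mathbf X^t=\mathbf X^0$. By Proposition 2, the first term is therefore $(\mu(\bar f\bar g)+o(1))\psi(t)$. It remains to show that the sum is $o(\psi(t))$.

Put $q_k=\mathbb P_\nu(\tau>k)/\bar\tau$ for $k\ge0$. This is a probability sequence, and $q_k\sim\gamma\mu(1)\psi(k)/k$ by Proposition 3. Its generating function $\hat q$ has no zero in the closed unit disc, by aperiodicity.

We use a theorem of Chover, Ney and Wainger [5, Theorem 1]. Suppose that a probability sequence satisfies $q_{k+1}/q_k\to1$ and $(q*q)_k/q_k\to2$, and that $\varphi$ is analytic near the image of the closed unit disc under $\hat q$. Then the $k$th coefficient of $\varphi\circ\hat q$ is $(\varphi'(1)+o(1))q_k$. Both conditions on $q$ hold here by regular variation.

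Let $u_k$ be the probability under $\mathbb P_\nu$ of a regeneration at $k$, with $u_0=1$ and $u_{-1}=0$. The sequence $u_k-u_{k-1}$ has generating function $1/(\bar\tau\hat q)$. Taking $\varphi(z)=1/z$ gives $u_k-u_{k-1}=O(q_k)$.

Now $e=u*v$, where $v_j=\mathbb E_\nu[\bar g(\mathbf X^j);\tau>j]=O(q_j)$. Hence
$$e_k-e_{k-1}=O((q*q)_k)=O(q_k).$$
By (6), $\sum_jv_j=0$, so the renewal theorem gives $e_k\to0$. Summing the increments yields $e_k=O(\psi(k))$.

Also $\sum_jw_j=0$, and $w_j=O(q_j)$ because $\mathbb P_\pi(T=j)=q_{j-1}$. Splitting the sum at $j=t/2$,
$$\Big|\sum_{j\le t}w_je_{t-j}\Big|\le|e_t|\,\Big|\sum_{j\le t/2}w_j\Big|+Cq_t\sum_{j\le t/2}jq_j+Cq_t\sum_{k\le t/2}|e_k| .$$
The first term is $o(\psi(t))$. The last two sums are $o(t)$ because their terms tend to zero, and $tq_t=O(\psi(t))$. So the whole expression is $o(\psi(t))$. □

*Proof of Theorem 3.* For $\alpha=0$, the drift condition in Appendix A gives the CLT by [15, Theorem 17.0.1].

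Let $\alpha>0$. By absolute continuity, $T<\infty$ almost surely. The sums $\xi_1,\xi_2,\dots$ of $\bar f$ over successive cycles are i.i.d., and they have mean zero by (6). Let $L_t$ be the number of cycles completed by time $t$, so that $L_t/t\to1/\bar\tau$. The initial segment and the unfinished cycle have tight lengths. Thus
$$S_t=\xi_1+\dots+\xi_{L_t}+O_P(1).$$

In each case below, $\xi_1$ is in a Gaussian or stable domain of attraction. The normalized partial sums then converge as processes to a Lévy process, which is almost surely continuous at each fixed time. We may therefore replace $L_t$ by $\lfloor t/\bar\tau\rfloor$.

Let $F=\sup|\bar f|$, so that $|\xi_1|\le F\tau$. By Proposition 3, the tail of $\tau$ is regularly varying with index $-(\gamma+1)=-1/\alpha$. If $\alpha<\frac12$, then $\xi_1$ has finite variance, which proves part 1.

For the other parts, note that $|\xi_1-\tau\bar f(\mathbf X^*)|\le2F\Delta$. Condition on $\tau>y/F$ and let $y\to\infty$. By Proposition 3,
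$$(F\tau/y,\ \xi_1/\tau)\Rightarrow(Y,\bar f(\mathbf W)),$$
where $Y$ and $\mathbf W$ are independent, $\mathbb P(Y>z)=z^{-1/\alpha}$ for $z\ge1$, and $\mathbf W\sim\mu/\mu(1)$. Since $|\xi_1|>y$ forces $\tau>y/F$, we obtain
$$\bar\tau^{-1}\,\mathbb P(\pm\xi_1>y)=\big(\gamma\,\mu(\bar f_\pm^{1/\alpha})+o(1)\big)\,y^{-1/\alpha}(\log y)^{-\gamma}. \tag{8}$$

If $\alpha=\frac12$, then $\gamma=1$, and integrating (8) gives
$$\bar\tau^{-1}\,\mathbb E[\xi_1^2;|\xi_1|\le y]\sim2\mu(\bar f^2)\log\log y .$$
This truncated second moment is slowly varying. The criterion for the Gaussian domain of attraction [10, §XVII.5] gives part 2.

If $\alpha>\frac12$, put $B_t=t^\alpha(\alpha\log t)^{\alpha-1}$. By (8), for every $y>0$,
$$(t/\bar\tau)\,\mathbb P(\pm\xi_1>yB_t)\to\gamma\,\mu(\bar f_\pm^{1/\alpha})\,y^{-1/\alpha}.$$
The stable limit theorem for centered variables with tail index $1/\alpha\in(1,2)$ [10, §XVII.5] gives part 3. □

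*Proof of Proposition 1.* Take a bounded $f$ with $\mu(\bar f^2)>0$. The indicator of a nontrivial event will do, because $\ell>0$ implies $\mu\ne0$. Let $c_k$ be its stationary autocovariance at lag $k$, and let $\phi=Q^t\bar f$. By reversibility,
$$c_{2t}+c_{2t+1}=\tfrac12\,\mathbb E_\pi\big(\phi(x_0)+\phi(x_1)\big)^2\ge0. \tag{9}$$

By Lemma 2, we can choose $i$ and $\mathbf k$ with $\mu_{i,\mathbf k}(\bar f^2)>0$. For a constant $\Lambda$, let $E_t$ be the event that $x_0\in E(i,\mathbf k,m)$ for some $m\in[\Lambda t\log t,\,2\Lambda t\log t]$. For large $t$, Lemma 2 shows that $\pi(E_t)\ge c_\Lambda\psi(t)$. It also shows that
$$v=\mathbb E_\pi[\bar f(\mathbf X^0)^2\mid E_t]>0$$
does not depend on $t$ or $\Lambda$.

By Lemma 3(a), $\mathbb P_\pi(\sigma\le t+1\mid E_t)\le C/\Lambda$ for large $t$. So for a sufficiently large $\Lambda$,
$$\mathbb E_\pi\big[\bar f(\mathbf X^0)(\phi(x_0)+\phi(x_1))\mid E_t\big]=\mathbb E_\pi\big[\bar f(\mathbf X^0)(\bar f(\mathbf X^t)+\bar f(\mathbf X^{t+1}))\mid E_t\big]\ge v .$$
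The Cauchy–Schwarz inequality and (9) now give
$$c_{2t}+c_{2t+1}\ge\tfrac12\,v\,\pi(E_t)\ge c\,\psi(t)\qquad\text{for large }t .$$

A geometrically ergodic reversible chain has exponentially decaying autocovariances [21; 22]. So this chain is not geometrically ergodic.

If $\alpha\ge\frac12$, then $\gamma\le1$ and $\sum_t\psi(t)=\infty$. Hence $\sum_{k\le j}c_k\to\infty$ as $j\to\infty$, and
$$\frac{\mathrm{Var}_\pi(S_t)}t=-c_0+\frac2t\sum_{j=0}^{t-1}\sum_{k=0}^jc_k\to\infty .$$
□
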